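# The Price of Unsynchronized Clocks in Decentralized Q-Learning: Sharp Rates and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsynchronized decentralized Q-learning drives play to equilibrium in weakly acyclic stochastic games, provided the players' exploration phases have lengths within a factor $R$ of one another. We ask what this ratio costs, and in which games. In two-player games and in teams, convergence takes a number of maximal-length phases that does not depend on $R$. With three players this number can be exponential in $R$, and the worst-case threshold for the learning rate has exact order $1/R$. Our main result is that no algorithm decides whether the number stays bounded in a given three-player weakly acyclic game, even with a single state and a unique pure equilibrium. Nor is the answer determined by the players' ordinal preferences. The proof shows that Q-factors with a constant learning rate measure the offsets between revision times, so that a fixed schedule can feed arbitrary words to a probabilistic automaton.

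## 1. Introduction

In decentralized Q-learning [3], each player holds a policy for an exploration phase, estimates its Q-factors, and then best-responds with inertia. Yongacoglu, Arslan and Yüksel [16] showed that the phases need not be synchronized. With constant learning rates, and phase lengths anywhere in $[T,RT]$, suitable parameters bring play to equilibrium with high probability in every weakly acyclic game.

Their proof waits for a run of inertia in which the fast players pass up nearly every chance to move. Such a run has probability exponentially small in $R$. This could be a feature of the proof alone, and the algorithm might converge as soon as the slowest player has revised a few times. We therefore ask:

> *In which weakly acyclic games does the algorithm converge in time $O(RT)$, with a constant that does not depend on $R$?*

Weak acyclicity is a property of the best-response graph, so one might expect the answer to be a stronger property of that graph. We show that from three players on there is no such property, and no computable criterion of any kind.

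**Contributions.**

1. For two players, and for games without best-response cycles, time $O(RT)$ and a learning rate of order $1/\log R$ suffice. In general, time $e^{O(R)}T$ and a learning rate of order $1/R$ suffice (Theorem 1).
2. Both general bounds are sharp in a game with three players and three actions each (Theorem 2).
3. For three players, the question above is undecidable (Theorem 3). It can have opposite answers in two ordinally equivalent games (Corollary 4).

**Notation.** Norms are maximum norms and logarithms are natural. The index $-i$ denotes the players other than $i$.

### 1.1. Organization

Section 2 gives the model and Section 3 discusses related work. Section 4 states the results, and Section 5 outlines the proofs, which occupy Sections 6 and 7. Section 8 concludes.

## 2. Model

A stochastic game has $N$ players, a finite state set $\mathbb X$, finite action sets $\mathbb A^i$, stage costs $c^i(x,\mathbf a)$, discount factors $\gamma^i\in[0,1)$ and a transition kernel. Each player minimizes its expected discounted cost. It observes the state, its own action and its own realized cost. A normal-form game is the case of one state and $\gamma^i=0$.

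### 2.1. Weakly Acyclic Games

Let $\Pi^i$ be the set of maps $\mathbb X\to\mathbb A^i$, and let $\Pi=\prod_i\Pi^i$. Write $\mathrm{BR}^i(\pi^{-i})\subseteq\Pi^i$ for the policies that are optimal against $\pi^{-i}$ from every state. Player $i$ is *satisfied* at $\pi$ if $\pi^i\in\mathrm{BR}^i(\pi^{-i})$. The equilibrium set $\Pi_{\rm eq}$ consists of the $\pi\in\Pi$ at which everyone is satisfied.

In a *strict best-response path*, each step switches one unsatisfied player to a best response. The game is *weakly acyclic* if such a path leads from every $\pi\in\Pi$ to $\Pi_{\rm eq}$.

### 2.2. Q-Functions

Let $Q^{*i}_{\pi^{-i}}$ be player $i$'s optimal Q-function against stationary policies $\pi^{-i}$. Let $\bar\delta$ be the smallest nonzero value of $|Q^{*i}_{\pi^{-i}}(x,a)-Q^{*i}_{\pi^{-i}}(x,a')|$ over all $i,x,a,a'$ and $\pi\in\Pi$. Given a tolerance $\delta>0$, a policy $\pi^i$ is *greedy* for a table $Q$ if
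$$Q(x,\pi^i(x))\le\min_aQ(x,a)+\delta\qquad\text{for all }x.$$

## 3. Related Work

### 3.1. Regret Testers

Exploration phases go back to Foster and Young [7]. Marden et al. [14] suggested that inertia could replace synchronization. Gao et al. [8] give finite-sample bounds for the synchronized algorithm of [3].

The closest work is [16], from which we take the algorithm, the use of inertia to follow a best-response path, and the comparison with Q-factors computed under frozen policies. Its argument calls for a learning rate exponentially small in $R$, and it gives no lower bounds. Our improvement to order $1/R$ comes from using an exponential tail bound in place of the moment bound of [4]. Such tail bounds are known for single-agent Q-learning [13], and we include a short proof of the version we need.

### 3.2. Adversarial Schedules

Apt and Simon [2] classify weakly acyclic games by schedulers that observe play. Our schedules are fixed before play begins. Jaggard et al. [11] prove non-convergence and PSPACE-hardness results for deterministic asynchronous dynamics.

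Ferraioli and Penna [5] study noisy best responses in games solvable by eliminating never-best responses. They show that error probabilities of order $1/R$ are the relevant threshold, where $R$ is the length of a round. In the game of our Theorem 2, errors must be exponentially rare in $R$.

Martucci et al. [15] observe, for a soft-updating relative of [3], that information absent from the best-response graph can affect equilibrium selection. Corollary 4 shows that such information also governs the cost of unsynchronized play.

### 3.3. Undecidability

Andrade, Frongillo and Piliouras [1] prove that replicator dynamics in matrix games are Turing complete. That result concerns a deterministic flow on a continuum. The process studied here is noisy, moves among finitely many policies, and is known to converge for each $R$.

We reduce from the value 1 problem. A *simple probabilistic automaton* $\mathcal M$ has a finite state set $S$, an alphabet $\{1,\dots,m-1\}$, an initial state $s_0$ and an accepting set $F$. On letter $j$ it moves from $s$ to $f(s,j,k)$, where $k\in\{0,1\}$ is a new fair coin. Its value $\operatorname{val}(\mathcal M)$ is the supremum, over finite words, of the probability of ending in $F$.

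**Theorem A** (Gimbert and Oualhadj [9]; for simple automata see also [6]). *It is undecidable whether a simple probabilistic automaton has value 1.*

We assume $s_0\notin F$, since otherwise the value is trivially 1.

## 4. The Settling Time of Unsynchronized Decentralized Q-Learning

A *$(T,R)$-schedule*, for positive integers $T$ and $R$, gives each player deterministic revision times $t^i_1<t^i_2<\cdots$ with
$$T\le t^i_{k+1}-t^i_k\le RT\qquad(k\ge0,\ t^i_0=0).$$
All players use the same parameters $\alpha,\rho,\lambda\in(0,1)$ and $\delta>0$. Player $i$ holds a baseline policy $\phi^i_t\in\Pi^i$ and a table $\widehat Q^i_t$.

**Algorithm 1** ([16]; player $i$ at stage $t$).

1. If $t$ is a revision time, the revision is *active* with probability $1-\lambda$ and *inert* otherwise. If it is active and $\phi^i_{t-1}$ is not greedy for $\widehat Q^i_t$, draw $\phi^i_t$ uniformly from the greedy policies. In all other cases keep the baseline.
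2. Play $a^i_t=\phi^i_t(x_t)$ with probability $1-\rho$, and a uniform action otherwise.
3. Observe $c^i_t$ and $x_{t+1}$, and update the visited entry only:
$$\widehat Q^i_{t+1}(x_t,a^i_t)=(1-\alpha)\widehat Q^i_t(x_t,a^i_t)+\alpha\Big[c^i_t+\gamma^i\min_a\widehat Q^i_t(x_{t+1},a)\Big].$$

### 4.1. Assumptions

The following assumptions, which follow [16], are in force throughout. We write $\hat\pi$ for $\pi$ perturbed as in Step 2.

**Assumption 1.** Every state can be reached from every state with positive probability under some sequence of joint actions.

**Assumption 2.** We have $\delta<\bar\delta$, and for all $i$ and $\pi\in\Pi$,
$$\|Q^{*i}_{\pi^{-i}}-Q^{*i}_{\hat\pi^{-i}}\|<\eta_0:=\tfrac14\min\{\delta,\bar\delta-\delta\}.$$

**Assumption 3.** The transition noise and all randomizations are independent. They are drawn in advance, with one uniform draw for each revision and each nonempty set of policies.

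Initial tables are bounded by $M=\max_i\|c^i\|/(1-\gamma^i)$. The update preserves this bound.

### 4.2. Theorem Statements

The guarantee of interest is
$$\Pr(\phi_t\in\Pi_{\rm eq})\ge1-\epsilon\quad\text{for every $(T,R)$-schedule and initial condition.}\tag{1}$$

**Definition.** For $\epsilon\in(0,1)$, the *settling time* $K_\epsilon(R)$ is the least positive integer $K$ such that, for all sufficiently small $\alpha$ and then all sufficiently large $T$, (1) holds for every $t\ge KRT$.

The thresholds on $\alpha$ and $T$ may depend on $R$ and $\epsilon$. Thus $K_\epsilon(R)$ counts the maximal-length phases needed when estimation is as accurate as we like.

**Theorem 1.** *For every weakly acyclic game there is a constant $C$, depending only on the game and on $\delta,\rho,\lambda$, with the following properties. Let $T\ge C/\alpha$.*

*(a) If $1/\alpha\ge C(R+\log(2/\epsilon))$, then (1) holds for $t\ge e^{CR}\log(2/\epsilon)\,RT$.*

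*(b) Suppose $N=2$, or that no strict best-response path is a cycle. If $1/\alpha\ge C\log(2R/\epsilon)$, then (1) holds for $t\ge C\log(2/\epsilon)\,RT$.*

Part (b) covers teams, where each step of a path lowers the common value summed over states.

**Theorem 2.** *There is a weakly acyclic $3\times3\times3$ normal-form game, with $\delta,\rho$ satisfying Assumption 2, such that the following hold for every $\lambda$.*

*(a) For $R\ge5$, we have $K_\epsilon(R)\ge\frac{1-\epsilon}{3}\lambda^{-\lfloor(R-1)/2\rfloor}$.*

*(b) Let $\alpha$ be sufficiently small and $R\ge3+2/(\alpha\log(1/\lambda))$. For every sufficiently large $T$ there is a $(T,R)$-schedule under which, from every initial condition,*
$$\limsup_{t\to\infty}\Pr(\phi_t\in\Pi_{\rm eq})\le2e^{-1/(2000\alpha)}.$$

The learning-rate threshold in [16] is written $\bar\alpha_\epsilon$, although the proof there chooses it as a function of $R$ too. Part (b) shows that this dependence cannot be removed.

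**Theorem 3.** *Fix $\delta=1$, $\rho=10^{-4}$ and any $\lambda,\epsilon\in(0,1)$. From a simple probabilistic automaton $\mathcal M$ one can compute a three-player weakly acyclic normal-form game, satisfying Assumption 2, such that*
$$\sup_RK_\epsilon(R)<\infty\iff\operatorname{val}(\mathcal M)<1.$$
*The game has integer costs in $[0,300]$ and a unique pure equilibrium, which is strict. Hence it is undecidable whether a three-player weakly acyclic game has bounded settling time.*

By Theorem 1(b), three players is the least possible number.

**Corollary 4.** *There are two weakly acyclic three-player games, in which each player ranks all action profiles identically, such that the settling time is bounded in one and unbounded in the other.*

## 5. Proof Overview

A schedule can defeat inertia by giving one player a *burst* of $r$ consecutive revisions, all of which are inert with probability only $\lambda^r$. Bursts can hold play on a best-response cycle. For Theorem 2(b), we make it likelier to leave equilibrium through estimation errors than to fall off the cycle.

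For Theorem 3, suppose player 1 revises shortly after player 2 has moved. Its table is then a mixture of old and new costs, with a weight that records the delay. An action that is a best response to no pure profile can be the unique greedy action for this mixture. A schedule can therefore send symbols through its delays. Players 1 and 2 use these symbols to run $\mathcal M$, and player 3 ends the cycle unless $\mathcal M$ accepts.

The main difficulty is to show that no schedule can do better than a word. A schedule may place a revision where the greedy set is sensitive to noise, and that noise may depend on the automaton's state. We add *guard* actions to the game, so that such noise can destroy the simulation but cannot redirect it.

## 6. Proofs of Theorems 1 and 2

### 6.1. A Supporting Result on Q-Learning Iterates

**Lemma 5.** *For $\eta>0$ there is $C_0$ such that, for small $\alpha$ and $H\ge C_0/\alpha$, the following holds. If the baseline is held at $\pi$ for $H$ stages, from any initial condition, then*
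$$\Pr\big(\|\widehat Q^i_H-Q^{*i}_{\hat\pi^{-i}}\|>\eta\big)\le\exp\Big(-\frac{(1-\gamma^i)^2\eta^2}{40M^2\alpha}\Big).$$

*Proof.* By looking at the last stages only, we may take $H=\lceil C_0/\alpha\rceil$. Drop the index $i$, write $Q^*$ for the target, and put $\eta'=(1-\gamma)\eta/2$. The variables
$$\zeta_t=c_t+\gamma\min_aQ^*(x_{t+1},a)-Q^*(x_t,a_t)$$
are bounded by $2M$ and have mean zero given the past and $(x_t,a_t)$. Let $W_0=0$, and update the visited entry by $W\leftarrow(1-\alpha)W+\alpha\zeta_t$.

After its $n$th visit, an entry of $W$ is a weighted sum of martingale differences whose squared weights total at most $\alpha$. By Azuma's inequality and a union bound over entries and $n\le H$, we have $\max_{t\le H}\|W_t\|\le\eta'$ except with probability $O(H)\exp(-\eta'^2/(8M^2\alpha))$.

On this event put $D_t=\big(|\widehat Q_t-Q^*-W_t|-\gamma\eta'/(1-\gamma)\big)_+$, entrywise. The visited entry satisfies
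$$D_{t+1}(x,a)\le(1-\alpha)D_t(x,a)+\alpha\gamma\|D_t\|.$$
So $\|D_t\|$ never increases. It shrinks by the factor $\gamma+(1-\gamma)/e$ over any stretch that visits every entry at least $1/\alpha$ times. After a bounded number of such stretches $\|D\|\le\eta/2$, and then $\|\widehat Q-Q^*\|\le\eta$.

By Assumption 1 and $\rho>0$, each entry is visited within a fixed number of stages with probability bounded below, from any state. By Chernoff's bound, a stretch of length $C'/\alpha$ has too few visits with probability $O(e^{-C''/\alpha})$, where $C''\to\infty$ as $C'\to\infty$. Taking $C_0$ large proves the lemma. ∎

### 6.2. Additional Notation and Supporting Results on Revisions

Fix $H=\lceil C_0/\alpha\rceil$ as in Lemma 5 with $\eta=\eta_0$. We enlarge $C_0$ when needed, and always assume $T\ge2H$. Each player then revises at most once in any $2H$ consecutive stages.

A time $t$ is *calm* if $\phi_{t-H}=\dots=\phi_t$. A revision at $t$ is *fresh* if $\phi_{t-H}=\dots=\phi_{t-1}$. A fresh revision of player $i$ is a *mistake* if its greedy set differs from $\mathrm{BR}^i(\phi^{-i}_{t-1})$.

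By Assumption 2, a table within $\eta_0$ of its target has the correct greedy set. At a fresh revision, the table equals the one obtained by freezing the baselines at time $t-H$. So Lemma 5 shows that any given revision is a mistake with probability at most $\xi=e^{-c/\alpha}$, for a constant $c>0$.

**Lemma 6.** *Let $J\in\mathbb N$. Suppose that, given the history up to any time $s$, the interval $(s,s+JRT]$ contains a mistake or a calm equilibrium time with probability at least $\theta$. Then for $t\ge nJRT$,*
$$\Pr(\phi_t\notin\Pi_{\rm eq})\le(1-\theta)^n+nJRN\xi.$$

*Proof.* After a calm equilibrium time, the baseline cannot change until a mistake occurs. Apply the hypothesis to the $n$ consecutive intervals ending at $t$. Together they contain at most $nJRN$ revisions. ∎

Put $\kappa=(1-\lambda)\lambda^N/\max_i|\Pi^i|$. From any time $s$, inertia makes $s+H$ calm with probability at least $\kappa$.

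**Lemma 7.** *Let $\tau$ be a calm stopping time with $\phi_\tau\notin\Pi_{\rm eq}$. Among the players unsatisfied at $\phi_\tau$, let $i$ be one whose next revision comes first, at time $\sigma$. Prescribe any $\pi^i\in\mathrm{BR}^i(\phi_\tau^{-i})$. With conditional probability at least $\kappa$, either a mistake occurs in $(\tau,\sigma]$, or $\sigma+H$ is calm with baseline $(\pi^i,\phi_\tau^{-i})$.*

*Proof.* Barring mistakes, nobody moves before $\sigma$. Require that $i$'s revision is active, that its draw from the best-response set is $\pi^i$, and that all other revisions in $[\sigma,\sigma+H]$ are inert. ∎

We call this a *clean move*. It takes at most $2RT$ stages.

### 6.3. Proof of Theorem 1

Let $L=|\Pi|$.

(a) Take a shortest strict best-response path from $\phi_s$ to equilibrium. Split $(s,s+2LRT]$ into $L$ blocks of length $2RT$. The player who makes step $k$ of the path has a revision in block $k$, at least $H$ stages after the block begins. Require that revision to be active and to draw the next policy on the path. Require all other revisions to be inert.

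Barring mistakes, the interval ends at a calm equilibrium. So Lemma 6 applies with $J=2L$ and $\theta=\kappa^L\lambda^{2LRN}$.

(b) First make the time calm. If there are no cycles, any sequence of clean moves reaches equilibrium in fewer than $L$ steps.

If $N=2$, the player who made the last clean move is satisfied. So after the first clean move at most one player is ever unsatisfied, and clean moves can follow a shortest path to equilibrium. In both cases Lemma 6 applies with $J=2(L+1)$ and $\theta=\kappa^{L+1}$.

In each part take $n=\lceil\theta^{-1}\log(2/\epsilon)\rceil$. For large $C$, the stated condition on $\alpha$ gives $nJRNe^{-c/\alpha}\le\epsilon/2$. ∎

### 6.4. Proof of Theorem 2

The game is built on the six-cycle of Jordan's three-player matching game [12]. Each player has actions $0,1,\bot$. The best responses are:

- for player 1, $1-a^3$ if $a^2=a^3\in\{0,1\}$;
- for player 2, $a^1$ if $\{a^1,a^3\}=\{0,1\}$;
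- for player 3, $a^2$ if $a^1=a^2\in\{0,1\}$;
- $\bot$ in every other case.

The best response costs 0. The other two actions cost $g=10^{-6}$ if an opponent plays $\bot$, and 1 otherwise. Take $\delta=g/2$ and $\rho=g/20$. Experimentation changes expected costs by at most $g/10$, so Assumption 2 holds.

The three listed conditions cannot hold together, so some player's best response is always $\bot$. Once one player takes $\bot$, the others can follow. Thus the game is weakly acyclic, with unique pure equilibrium $(\bot,\bot,\bot)$.

Place one revision at each positive multiple of $T$, giving bursts of $r$ revisions to players 1, 2, 3 in turn. This is a $(T,2r+1)$-schedule of period $3rT$, and every revision is fresh. Choose $C_0\ge1$ so that Lemma 5 applies with both $\eta=1/4$ and $\eta=g/20$.

Call the baseline *aligned* if $\phi^2=\phi^3\in\{0,1\}$. If a period starts aligned and the players best-respond in turn, it ends aligned and never visits equilibrium. Along the way, each reviser faces a cost gap of 1, so accuracy $1/4$ suffices. By Lemma 5, the period departs from this course with probability at most
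$$\beta=3\lambda^r+3re^{-1/(640\alpha)}.$$

(a) Take $r=\lfloor(R-1)/2\rfloor$, so that $2r+1\le R\le3r$, and start aligned. At time $KRT$ the probability of equilibrium is at most $K\beta$. This tends to $3K\lambda^r$ as $\alpha\to0$.

(b) Take $r=\lceil1/(\alpha\log(1/\lambda))\rceil$. Then $2r+1\le R$, and $\beta\le e^{-1/(1000\alpha)}$ for small $\alpha$.

Suppose a period starts unaligned, and put $n=\lceil4g/\alpha\rceil$. The following hold with probability $1-o(1)$ as $\alpha\to0$. Player 1 ends its burst at $\bot$. Player 2 holds $\bot$ after $r-1$ revisions. At $n$ stages before its last revision, player 2's entries for $0,1,\bot$ are within $3g/20$ of $g,g,0$.

Now require that, during those $n$ stages, player 2 plays $\bot$ and its opponents play a pair against which $\bot$ costs 1. This has probability at least $(\rho/3)^{3n}$. It raises the entry for $\bot$ to at least $1-(1+3g/20)e^{-4g}>2g$ and leaves the other entries unchanged. The greedy set is then $\{0,1\}$, so player 2 moves to 0 with probability $(1-\lambda)/2$.

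The same argument applies next to player 3. Since $24g\log(60/g)<1/2000$, for small $\alpha$ the period ends aligned with probability at least
$$\beta'=\tfrac18(1-\lambda)^2(\rho/3)^{6n}\ge e^{-1/(2000\alpha)}.$$
The probability $u_k$ that period $k$ starts unaligned satisfies $u_{k+1}\le(1-\beta')u_k+\beta$. Hence $\limsup_t\Pr(\phi_t\in\Pi_{\rm eq})\le\beta/\beta'+\beta$, which gives the claim. ∎

## 7. Proof of Theorem 3

### 7.1. Construction of the Game

A *configuration* is a triple $q=(\ell,n,s)\in\mathbb Z_5\times\mathbb Z_m\times S$, consisting of a label $\ell(q)$, a counter and an automaton state. Put $f(s,0,k)=s$, and define
$$q^+=(\ell+1,\,n+1,\,s),\qquad q^{(k)}=(\ell+3,\,0,\,f(s,n,k)),\quad k\in\{0,1\}.$$
The second map feeds the counter to $\mathcal M$ as a letter, unless the counter is 0. Let $q_0=(0,0,s_0)$. We also use two unlabelled symbols $*$ and $\dagger$, and set $*^+=q_0$.

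**Actions.** Players 1 and 2 are the *movers*. Their actions are either *live* or *dead*. Below, $q$ ranges over configurations, and may also be $*$ in $A(q)$ and $A'(q)$.

- Player 1 has live actions $A(q)$ and $B(q)$. Its dead actions are $\bot$ and the guards $G_0(q),G_1(q)$.
- Player 2 has live actions $A'(q)$, $B'_0(q)$ and $B'_1(q)$. Its dead actions are $\bot$ and the guards $G'_0,G'_1$.
- Player 3, the *referee*, has actions run, reset and stop.

The action $A'(q)$ is the *reply* to $A(q)$, and it *displays* $q^+$. The actions $B'_k(q)$ are the replies to $B(q)$, and they display $q^{(k)}$. A live action of player 2 has the label of the configuration it displays. A live action of player 1 has the label of its replies.

**Costs.** A mover's cost depends on its own action and on a *signal* determined by the other two players.

- Under stop, both signals are $\dagger$.
- Under reset, player 1's signal is $*$ and player 2's is $A(*)$.
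- Under run, a mover's signal is $\dagger$ if the other mover's action is dead. Otherwise player 1's signal is the displayed configuration, and player 2's is the action of player 1.

Against signal $u$ the costs are as follows.

| Player | Action | Cost |
|---|---|---|
| 1 | $A(q)$ | 0 if $u=q$; otherwise 100 |
| 1 | $B(q)$ | 25 if $u=q$ or $\ell(u)=\ell(q)-1$; otherwise 100 |
| 1 | $G_j(q)$ | 10 if $u=q$; otherwise 50 |
| 1 | $\bot$ | 0 if $u=\dagger$; otherwise 100 |
| 2 | $A'(q)$ | 0 if $u=A(q)$; otherwise 300 |
| 2 | $B'_k(q)$ | 110 if $u=B(q)$; 300 if $u$ is another $B$-action; otherwise 100 |
| 2 | $G'_j$ | 135 if $u$ is a $B$-action; otherwise 25 |
| 2 | $\bot$ | 0 if $u=\dagger$; otherwise 300 |

The best response to $\dagger$ is $\bot$. For any other signal $u$, player 1's best response is $A(u)$, and player 2's are the replies to $u$.

The *start pair* is $(A(*),A'(*))$. A pair of mover actions is *accepting* if both are live and the displayed automaton state lies in $F$. The referee's best response is run at the start pair, reset at an accepting pair, and stop otherwise. This action costs 0 and the other two cost 100.

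All costs are multiples of 5, and experimentation changes expected costs by at most $600\rho=0.06$. So Assumption 2 holds.

To check weak acyclicity, first let the referee best-respond. If it plays reset, take the movers to the start pair and switch the referee to run. If it plays run, move player 1 to $A(q_0)$ and switch the referee to stop. Under stop, take both movers to $\bot$. Thus every profile has a path to the strict equilibrium $(\bot,\bot,\text{stop})$, which is therefore the only pure equilibrium.

### 7.2. Q-Factors Shortly After a Move

Fix a mover, and let $p=\rho/|\mathbb A^i|$. Given $\phi_t$, let $p_t(a)\ge p$ be its probability of playing $a$, and let $\bar c_t(a)$ be the expected cost of $a$. Define $\bar Q_0=\widehat Q_0$ and
$$\bar Q_{t+1}(a)=(1-\alpha p_t(a))\bar Q_t(a)+\alpha p_t(a)\bar c_t(a).$$
The error $e_t=\widehat Q_t(a)-\bar Q_t(a)$ satisfies $e_{t+1}=(1-\alpha p_t(a))e_t+\alpha\mu_t$, where $\mu_t$ has conditional mean zero and conditional variance at most $600^2$. Hence $\mathbb E e_t^2\le600^2\alpha/p$ for every $t$.

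From now on, a mover's revision also counts as a mistake if $\|\widehat Q_t-\bar Q_t\|>0.1$. By Chebyshev's inequality, Lemmas 6 and 7 remain valid with $\xi=O(\alpha)$.

Suppose the mover revises at $t$, and the signal determined by the other baselines was $u$ on $[t-H,t')$ and $v$ on $[t',t)$. Put $w=1-(1-\alpha p)^{t-t'}$. The *nominal value* of a non-baseline action is
$$V(a)=(1-w)\,c(a,u)+w\,c(a,v).$$
For the baseline action, replace $w$ by the weight $w_b$ obtained with $1-\rho+p$ in place of $p$. Since $1-\rho+p\ge2p$, we have $1-w_b\le(1-w)^2$, that is,
$$w_b\ge w+w(1-w).\tag{2}$$
Solving the recursion gives $\|\bar Q_t-V\|\le0.06+600(1-\alpha p)^H$. Take $C_0$ so large that the last term is at most $0.09$. Barring a mistake, $\|\widehat Q_t-V\|\le1/4$, and so:

- **(G1)** If $V(a)\ge V(a')+2$ for some $a'$, then $a$ is not greedy.
- **(G2)** If $a$ minimizes $V$, then $a$ is greedy.
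- **(G3)** If $a'$ is greedy and $V(a)\le V(a')-1$, then $a$ is greedy.

### 7.3. No Schedule Does Better Than a Word

**Lemma 8.** *Let $\tau$ be a calm stopping time with baseline $(A(q_0),A'(*),\mathrm{run})$, and let $\sigma$ be the referee's next revision time. Condition on the history up to $\tau$ and on which later revisions are active. With probability at least $1-\operatorname{val}(\mathcal M)$, either a mistake occurs in $(\tau,\sigma)$, or the referee's best response at $\phi_{\sigma-1}$ is stop.*

*Proof.* Consider the movers' active revisions in $(\tau,\sigma)$. Two of them less than $H$ apart form a *couple*. The earlier is the *leader* and the later the *follower*; in a tie, player 1 leads. Since $T\ge2H$, no revision belongs to two couples. Uncoupled revisions and leaders are fresh. Each follower has a weight $w$ as in Section 7.2, which is fixed by the conditioning.

**Step 1: a shadow process.** We define a pair $(y,z)$ of live actions, starting from $(A(q_0),A'(*))$. Player 1 *answers* an action displaying $q$ by taking $A(q)$. Player 2 answers $y$ by keeping $z$ if it is a reply to $y$, and otherwise taking a reply. When there are two replies to choose from, it tosses a new fair coin.

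The shadow evolves by three rules.

- An uncoupled revision, or a leader, answers the other mover's current shadow action.
- Player 2 as follower answers the leader's old action if $w<1/2$, and its new action otherwise.
- For player 1 as follower, let $u$ and $v$ be the old and new displayed configurations. It takes $A(u)$ if $w<1/4$. It takes $B(v)$ if $1/4\le w\le3/4$ and $\ell(v)=\ell(u)+1$. Otherwise it takes $A(v)$.

Put $d=\ell(y)-\ell(z)\in\mathbb Z_5$. After each uncoupled revision or couple, the shadow has one of three types:

- **I:** $y=A(q)$, where $z$ displays $q$. Here $d=1$.
- **II:** $z$ is a reply to $y$. Here $d=0$.
- **III:** $d=3$, and if $y$ is a $B$-action then $z$ is an $A'$-action.

Indeed, if the last answer is to the other mover's current action, the result has type I or II. If both movers answer old actions, types I and II are exchanged. Type III is then preserved, because $d$ becomes $1-3=3$ and $y$ becomes an $A$-action. Finally, a move to $B(v)$ requires player 2's label to have risen by 1. So it starts from type I and produces type III.

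The type determines whether $z$ is a reply to $y$. Hence the types, the times of the coin tosses, and which action answers which, do not depend on the coins.

Tracing answers backwards, the final displayed configuration arises from $q_0$ by a fixed sequence of maps $q\mapsto q^+$ and $q\mapsto q^{(k)}$, with a different coin for each $k$. Along this sequence the counter is deterministic, so $\mathcal M$ reads a fixed word. The final shadow is therefore accepting with probability at most $\operatorname{val}(\mathcal M)$. It is never the start pair.

It now suffices to construct the shadow jointly with real play so that the following hold until the first mistake.

- **(i)** Each mover's real baseline is its shadow action or is dead.
- **(ii)** In type II, if $y$ is a $B$-action and player 1's real baseline is live, then so is player 2's.

We argue by induction, using that an active revision always ends at a greedy action. Steps 2–4 prove (i) and (ii) except for the value of a newly tossed coin, which Step 5 supplies.

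**Step 2: fresh revisions.** If the other mover is dead, the reviser takes $\bot$. Otherwise it best-responds to the other's shadow action. This agrees with the shadow whenever the best response is unique. If player 2 faces a $B$-action in type II, it holds $z$ by (ii) and keeps it. In type III it takes a reply, and the shadow tosses a coin.

For (ii), note that an uncoupled revision of player 1, or any couple, ends with $y$ an $A$-action or in type III. So the situation in (ii) arises only after an uncoupled revision of player 2. That revision is fresh, and ends at a reply if player 1 is live.

**Step 3: player 1 follows.** The real signals are $u'\in\{u,\dagger\}$ and $v'\in\{v,\dagger\}$. We have $\ell(v)=\ell(y)$, and either $u=v$ or $\ell(v)-\ell(u)\in\{1,3\}$.

By its label, $y$ costs the maximum, 100, against $v'$. So using $w$ in place of $w_b$ gives a lower bound on the nominal value of every live action. Also, one of the two copies of each guard is not the baseline, and we compare with that copy.

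Let $\omega=(1-w)\mathbf 1\{u'=q\}+w\mathbf 1\{v'=q\}$. Then $V(A(q))\ge100-100\omega$, while a guard for $q$ has value $50-40\omega$. By (G1), $A(q)$ can be greedy only if $\omega>0.8$. This means that $q=u=v$, or $q=u$ and $w<0.2$, or $q=v$ and $w>0.8$. In each case the shadow takes $A(q)$. The action $A(*)$ has value 100 and is not greedy.

If $B(q)$ costs 100 against either real signal, then some guard is cheaper by at least 15 against both. So a greedy $B(q)$ costs 25 against both. It follows that $u'=u$ and $v'=v$, with labels in $\{\ell(q)-1,\ell(q)\}$.

The case $u=v$ is excluded by a guard of value 10. Therefore $\ell(v)=\ell(u)+1=\ell(q)$, which forces $q=v$. The guards for $u$ and $v$ have values $10+40w$ and $50-40w$, so (G1) gives $1/4<w<3/4$. The shadow therefore takes $B(q)$.

**Step 4: player 2 follows.** The leader's new shadow action $y'$ is an $A$-action of label $\ell(z)+1$, so $z$ is not a reply to it. The real signals are $u'\in\{y,\dagger\}$ and $v'\in\{y',\dagger\}$.

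A baseline $A'$-action costs the maximum, 300, against $v'$. Hence $V(A'(q))\ge300(1-\omega)$, where $\omega$ is now the weight on the signal $A(q)$. Guards have value at most 135. So $A'(q)$ can be greedy only if $\omega>1/2$, and then the shadow takes $A'(q)$.

If $u'$ is not a $B$-action, every $B'$-action has value 100 and the guards have value 25, so no $B'$-action is greedy. Suppose then that $u'=y=B(q)$, so the type is II or III. A non-baseline guard has value $135-110w$.

A $B'$-action that is not a reply to $y$ is not the baseline in either type. Its value is $300-200w$, so it is not greedy. A reply to $y$ has value at least 100, so it can be greedy only if $w<1/2$. In that case the shadow answers $y$, and in type III it tosses a coin.

In type II the shadow keeps $z$, which is the real baseline by (ii). We must rule out a switch to the other reply $\bar z$. We have
$$V(z)=110-10w_b,\qquad V(\bar z)=110-10w.$$
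By (G1), $\bar z$ can be greedy only if $w<0.27$.

- If $w\le0.2$, the guards have value at least 113 and all remaining actions at least 240. So $z$ is greedy by (G2).
- If $0.2<w<0.27$, then (2) gives $V(z)\le V(\bar z)-1.6$. By (G3), $z$ is greedy whenever $\bar z$ is.

A player keeps a greedy baseline, so no switch to $\bar z$ occurs.

**Step 5: the coins.** When the shadow tosses a coin, the type is III, so neither reply to $y=B(q)$ is the real baseline. The two replies have equal nominal values, and their table entries differ by at most $1/2$.

Suppose one reply is greedy. If it minimizes the table, the other reply is greedy too. If it does not, the minimizer is a second greedy action. Thus, given the past and the current table, each reply is selected with probability at most $1/2$.

Set the coin to $k$ when player 2 selects $B'_k(q)$. On the remaining outcomes, use auxiliary randomness to bring each value up to conditional probability $1/2$. From the first mistake on, use independent coins. Every coin is fair given the earlier ones, so the coins are independent and fair, and (i) holds. ∎

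### 7.4. Proof of Theorem 3

**Suppose $\operatorname{val}(\mathcal M)<1$.** From a calm time at which the referee plays run, let $\sigma$ be its next revision. A *probe* is the event that this revision is active and all future mover revisions in $(\sigma-H,\sigma+H]$ are inert. It depends only on which revisions are active, and has probability at least $\kappa$. Barring mistakes, $\sigma+H$ is then calm and the referee is satisfied.

Starting at any time, proceed as follows, stopping if a mistake occurs.

1. Make the time calm.
2. Make the referee satisfied. Under run, use a probe. Under reset or stop, the signals are constant and each mover moves at most once, so at most three clean moves suffice.
3. If the referee plays reset, make clean moves until it switches. At most three are needed.
4. If the referee plays run, the movers are at the start pair and only player 1 is unsatisfied. Make one clean move and then a probe. By Lemma 8, with probability at least $\kappa^2(1-\operatorname{val}(\mathcal M))$ this yields a mistake or a satisfied referee playing stop.
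5. With the referee satisfied at stop, at most two clean moves reach equilibrium.

There are at most eleven operations, each taking at most $2RT$ stages. So Lemma 6 applies with $J=22$ and $\theta=\kappa^{11}(1-\operatorname{val}(\mathcal M))$, neither of which depends on $R$. Choose $n$ with $(1-\theta)^n\le\epsilon/2$. Since $\xi\to0$ as $\alpha\to0$, we obtain $K_\epsilon(R)\le22n$ for every $R$.

**Suppose $\operatorname{val}(\mathcal M)=1$.** Fix $K$, and choose $\beta>0$ with $2K\beta<1-\epsilon$. Take a word, of length $h$, accepted with probability at least $1-\beta$. We build a schedule that repeats it, as is usual in passing from finite to infinite words [10]. All bursts have $r$ revisions. We first describe play when there are no mistakes and every burst contains an active revision.

A *slot* begins with the referee at run, player 2 displaying some $q$, and player 1 at $A(q)$. A *plain slot* is a burst of player 2 followed by a burst of player 1. It replaces $q$ by $q^+$.

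A *marked slot* is one revision of player 2, one revision of player 1 exactly $\Delta$ stages later, and then the same two bursts. For small $\alpha$ we can choose $\Delta<H$ so that $w\in[0.49,0.51]$. Call the slot *successful* if its first two revisions are both active, which has probability $(1-\lambda)^2$.

In a successful slot, player 1 sees the old signal $q$ and the new signal $q^+$. The only $B$-action costing 25 against both is $B(q^+)$, and every other action has nominal value at least $29.6$. By (G1), player 1 takes $B(q^+)$. The two bursts then produce $(q^+)^{(k)}$, with $k$ a new fair coin. An unsuccessful slot produces $q^+$.

To send the letter $j$ from counter 0, use $j-1$ plain slots and then $r$ marked slots, with $m-1$ plain slots between consecutive marked ones. The first success feeds $j$ to $\mathcal M$ and clears the counter. Later successes find the counter at 0 and leave the automaton's state unchanged. If there is at least one success, the counter ends at 0.

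One period of the schedule begins at the start pair with the referee at run. It consists of:

1. a burst of player 1, which moves it to $A(q_0)$;
2. the slots for the whole word;
3. bursts of the referee, player 1, player 2 and the referee, in that order.

If $\mathcal M$ accepts, the referee moves to reset, the movers return to the start pair, and the referee returns to run. Equilibrium is not visited. In the process without mistakes, a period fails to follow this course with probability at most
$$\beta+h\big(1-(1-\lambda)^2\big)^r+O(hmr)\,\lambda^r.$$
Choose $r$ so that this is at most $2\beta$.

Place the revisions at consecutive multiples of $2T$, except for those at offset $\Delta$. All other revisions are then fresh. The period has length $RT$, with $R$ independent of $\alpha$ and $T$. Every player revises in every period, so this is a $(T,R)$-schedule.

Real play agrees with the process without mistakes until the first mistake. Hence
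$$\Pr(\phi_{KRT}\in\Pi_{\rm eq})\le2K\beta+3KR\xi<1-\epsilon$$
for all small $\alpha$ and all $T\ge2H$. Thus $K_\epsilon(R)>K$, and $K$ was arbitrary.

This proves the equivalence. Undecidability follows from Theorem A. ∎

### 7.5. Proof of Corollary 4

Take the game for any automaton of value 1. Its settling time is unbounded. Now replace the cost 25 by 45 for player 1. That player's costs take only the values $0,10,25,50,100$, so no ranking changes.

In Step 3 of Lemma 8, a $B$-action that costs 45 against both signals is now beaten by a guard of value at most 30. So no $B$-action is greedy, and the proof goes through with the shadow's $B$-rule deleted. The shadow's automaton state then remains $s_0$, and Lemma 8 holds with probability 1. The first half of Section 7.4 gives a bounded settling time. ∎

## 8. Conclusions

Weak acyclicity guarantees that unsynchronized decentralized Q-learning converges for each clock ratio $R$, but it does not determine what that ratio costs. With two players the settling time is bounded. With three it can be exponential, the learning rate may have to be of order $1/R$, and boundedness is undecidable. The undecidability comes from partly updated Q-factors, which the best-response graph does not describe.

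Two questions remain open. Our reduction uses tied best responses as its source of coins, and we do not know whether ties can be avoided. We also have not determined whether one can decide if a given game admits a learning-rate threshold independent of $R$.
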